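# Price of Anarchy for Graph Coloring Games with Concave Payoff and a Multidimensional Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph coloring games of Kliemann, Shirazi Sheykhdarabadi and Srivastav, colors lie on a line, and each edge pays its endpoints a non-negative concave function $f$ of the distance between their colors. These authors bounded the price of anarchy by 3. We ask what happens when the colors are the points of a compact convex set in a $d$-dimensional normed space.

For arbitrary norms and continuous concave $f$, the worst-case price of anarchy is exactly $d+1$ for all $d\ge2$. If the norm is smooth and $f$ is differentiable, it is below 3 in every dimension, and exactly $1+\frac{2d}{d+1}$ for $d\ge5$. If the norm is Euclidean and $f$ is differentiable, it is below $1+\sqrt2$ in every dimension, and exactly $1+\sqrt{2d/(d+1)}$ for $d\ge4$. With a smooth norm and a non-differentiable $f$, it can again grow linearly in $d$.

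The splitting technique developed for the line yields the bound $d+1$, but provably neither of the other two. For those we use a *contraction technique*: the two endpoints of an edge separately test a small step toward the center of the spectrum, and smoothness forces a gain in proximity for at least one of them.

## 1 Model, Notation, Basic Notions

The players are the vertices of a finite simple graph $G=(V,E)$ with $m$ edges and no isolated vertices. The *spectrum* is a compact convex set $K$ of diameter 1 in a finite-dimensional real normed space. Its points are the *colors*, and $d$ is the dimension of its affine hull. The norm is *smooth* if it is differentiable away from $0$.

Throughout, $f:[0,1]\to\mathbb R_{\ge0}$ is continuous and concave, scaled so that its maximum is 1. We call $f$ *differentiable* if it is so on $(0,1)$. Under a *coloring* $c:V\to K$, player $v$ receives

$$\mu_v(c):=\sum_{v':\,\{v,v'\}\in E} f\big(\|c(v)-c(v')\|\big).$$

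The coloring is *stable* if no player gains by changing only her own color. Its *welfare* is $W(c):=\sum_v\mu_v(c)$. A change of color alters the welfare by twice the change in the player's payoff. Hence a coloring of maximum welfare $W_{\rm OPT}$, which exists by compactness, is stable. The *price of anarchy* is

$$\mathrm{PoA}(G,K,f):=\sup_{c\text{ stable}}\frac{W_{\rm OPT}}{W(c)}.$$

The *peak* $\ell$ is the smallest number with $f(\ell)=1$. By concavity,

$$f(s)\ \ge\ T(s):=\min\Big\{\frac s\ell,\ \frac{1-s}{1-\ell}\Big\},$$

where a term with denominator zero is omitted.

Given a stable coloring, let $X,Y$ be the colors at the tail and head of a uniformly random, randomly oriented edge. The pair $(X,Y)$ is symmetric. Put $w:=\mathbb E f(\|X-Y\|)=W(c)/(2m)$. Since $W_{\rm OPT}\le2m$, it suffices to bound $1/w$. Summing the stability conditions over all players gives

$$\mathbb E f\big(\|\varphi(X)-Y\|\big)\le w\qquad\text{for every map }\varphi:K\to K. \tag{1}$$

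By averaging, (1) also holds for a random map $\varphi$ independent of $(X,Y)$.

## 2 Previous, Related Work and Our Contribution

### Previous and Related Work

When players count their differently colored neighbors and there are $k$ colors, the worst-case price of anarchy is $k/(k-1)$, by Hoefer [8] and Kun, Powers and Reyzin [11]. Kliemann, Shirazi Sheykhdarabadi and Srivastav [10] introduced concave payoff on the spectrum $\{1,\dots,k\}$. They proved a bound of 3 in general, and a tight bound of 2 for functions that are monotone or peak in the left half. Their tools are the *local parameter*, *splittings* and piecewise linear minorants like $T$. We use all three. These games are polymatrix common-payoff games, a class whose price of anarchy is unbounded in general; see Rahn and Schäfer [13].

In the distance preservation games of Aziz et al. [1], agents choose points of an interval and have an ideal distance to each neighbor. The price of anarchy there is at most 2. Deligkas et al. [6] replace the interval by a graph and study the existence and complexity of stable allocations. Further games with distance-based payoff appear in [4, 5]. We know of no bound for general concave payoff on spectra of dimension greater than one.

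Using first-order equilibrium conditions to improve a price of anarchy bound is the idea of *local smoothness*, due to Roughgarden and Schoppmann [14]. It was applied to opinion formation in [2]. Our contraction technique belongs to this family, although here a player's payoff is not concave in her own color. Inequality (1) says that $(X,Y)$ is a correlated equilibrium of the game on one edge, a link observed by Mailath, Samuelson and Shaked [12].

### Our Direction

In [10], colors stand for radio frequencies or for skills that should be different but related. Both readings invite more coordinates: a transmitter may choose a time slot as well as a frequency, and a skill profile is a vector. Is the constant price of anarchy then due to concavity, or to the line? And does the local parameter still give the right order of magnitude?

### Our Contribution and Techniques

The table gives the supremum of the price of anarchy over all graphs, all $d$-dimensional spectra, and all norms and functions of the indicated kind.

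| Norm | Concave $f$ | Exact value | Supremum over all $d$ |
|---|---|---|---|
| arbitrary | arbitrary | $d+1$ for $d\ge2$ | $\infty$ |
| smooth | differentiable | $1+\frac{2d}{d+1}$ for $d\ge5$ | $3$ |
| Euclidean | differentiable | $1+\sqrt{\frac{2d}{d+1}}$ for $d\ge4$ | $1+\sqrt2$ |

The rows are Theorems 4, 11 and 15. The constant 3 of [10] thus remains valid in every normed plane, where it cannot be improved. For smooth norms and differentiable $f$, it remains valid in every dimension.

All three values come from the radius $r$ of the spectrum. The first is the largest possible value of $1/(1-r)$, and the other two are the largest possible values of $1+2r$. The local parameter can equal $1/(1-r)$ even for smooth norms and affine $f$ (Proposition 10). It can therefore overestimate the worst price of anarchy over all graphs by an unbounded factor.

Differentiability of $f$ cannot be dropped from the second row (Appendix A). For Lipschitz $f$, the upper bounds hold up to $o(1)$ on fine finite subsets of $K$, uniformly over all graphs (Appendix B).

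### Open Problems

- For the Euclidean norm and arbitrary concave $f$, we show that the supremum over all dimensions lies in $[1+\sqrt2,\,2+\sqrt2]$. Is it $1+\sqrt2$? Only non-differentiable functions with $0<\ell<2/5$ remain to be treated.
- What are the exact values in the last two rows of the table for the small dimensions not covered?
- Given a smooth norm, for which spectra is the bound $1+2r$ of Proposition 6 tight?

## 3 The Local Parameter and the Radius

Following [10], the *local parameter* is

$$\lambda(f,K):=\sup_{n\ge1}\ \sup_{y_1,\dots,y_n\in K}\ \frac{n}{\max_{t\in K}\sum_{i=1}^n f(\|t-y_i\|)}.$$

We use splittings in normalized form, as random colors.

**Remark 1** ([10])**.** *Let $S$ be a random color with $\mathbb E\,T(\|S-y\|)\ge\delta>0$ for all $y\in K$. Then $\mathrm{PoA}(G,K,f)\le\lambda(f,K)\le1/\delta$.*

*Proof.* Against any $n$ colors, $S$ earns at least $\delta n$ in expectation, so some color does. In a stable coloring, each player $v$ earns at least $\deg(v)/\lambda(f,K)$. ∎

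The *radius* of $K$ is $r:=\min_{z\in K}\max_{y\in K}\|z-y\|$. In all upper bound proofs we translate $K$ so that the minimum is attained at $0$. Thus $0\in K$ and $\|y\|\le r$ on $K$. The following facts are classical.

**Lemma 2.**

1. *We have $\frac12\le r\le\frac d{d+1}$.*
2. *There is a random color $Z$ with $\mathbb E\|Z-y\|\ge r$ for all $y\in K$.*
3. *If the norm is Euclidean, then $r^2\le\frac{d}{2d+2}$, and there is a random unit vector $U$ with finite range such that $\mathbb EU=0$ and $rU\in K$.*

*Proof.* The lower bound in 1 is the triangle inequality. The barycenter of any $d+1$ colors is within $\frac d{d+1}$ of each of them, so Helly's theorem gives the upper bound (cf. [3]).

For 2, the function $(\nu,y)\mapsto\int\|z-y\|\,d\nu(z)$ is affine in the probability measure $\nu$ and convex in $y$. Its min-max value is $r$, and Sion's minimax theorem [15] applies (cf. [7]).

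Part 3 is Jung's theorem [9], together with the fact that the center of the smallest ball containing $K$ is a convex combination of points of $K$ on that ball's boundary. ∎

## 4 A First Upper Bound

Splittings supported on two points suffice for arbitrary norms. The second part of the next lemma is used in Section 7.

**Lemma 3.** *We have $\lambda(f,K)\le1/\delta$ in each of the following situations:*

*(i) $\delta=\min\{\frac13,\,1-r\}$;*

*(ii) $\delta=\frac38$, $r\le\frac23$ and $\ell\ge\frac12$.*

*Moreover, $\lambda(f,K)\le2$ if $\ell=1$.*

*Proof.* Fix $a,b\in K$ with $\|a-b\|=1$. If $\ell=1$, take $S$ uniform on $\{a,b\}$ and use the triangle inequality. If $\ell=0$, take $S=0$.

Otherwise put $\kappa:=2\delta\ell\le\ell$, and take $S$ uniform on $\{\kappa a,\kappa b\}$. Let $N_1\le N_2$ be the distances from a color $y$ to these two points. Our goal is $T(N_1)+T(N_2)\ge2\delta$. The triangle inequality and convexity of the norm give

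$$N_2-N_1\le\kappa\le N_1+N_2,\qquad N_2\le\kappa+(1-\kappa)r.$$

In both situations, $(1-\kappa)(1-r)\ge\delta(1-\ell)$. Hence $T(N_i)\ge\min\{N_i/\ell,\ \delta\}$.

**Case $N_2\le\ell$:** The sum is $(N_1+N_2)/\ell\ge2\delta$.

**Case $N_1\ge\delta\ell$:** Both terms are at least $\delta$.

**Case $N_2>\ell$ and $N_1<\delta\ell$:** This is impossible in (i), where $N_1>\ell-\kappa\ge\delta\ell$. In (ii), the sum is at least $\frac{N_2-\kappa}\ell+\frac{1-N_2}{1-\ell}$, which is non-increasing in $N_2$. At $N_2=\kappa+\frac23(1-\kappa)$ this equals

$$\frac{(4-3\ell)(2-\ell)}{12\,\ell(1-\ell)}\ \ge\ \frac34,$$

where the inequality is equivalent to $12\ell^2-19\ell+8\ge0$. This quadratic has no real root. ∎

**Theorem 4.** *For every norm and every concave $f$,*

$$\mathrm{PoA}(G,K,f)\le\lambda(f,K)\le\max\Big\{3,\ \frac1{1-r}\Big\}.$$

*The right-hand side is at most $d+1$ for $d\ge2$, and below $2+\sqrt2$ for the Euclidean norm. For every $d\ge2$, some norm, spectrum, function and graph attain the price of anarchy $d+1$.*

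*Proof.* Combine Remark 1 with Lemmas 2 and 3. Tightness is shown in Proposition 9. ∎

## 5 The Contraction Technique

A splitting proposes the same deviation to every player. We now let the proposal depend on the player's present color. For $x,y\in K$, write $D:=\|x-y\|$ and

$$Q(x,y):=\liminf_{\theta\downarrow0}\frac{f(\|(1-\theta)x-y\|)+f(\|x-(1-\theta)y\|)-2f(D)}{\theta}.$$

We write $f'_-$ and $f'_+$ for the one-sided derivatives of $f$.

**Lemma 5.** *Let the norm be smooth. If $D>0$, then*

$$Q(x,y)\ \ge\ -Df'_-(D)-(r-D)\big(f'_-(D)-f'_+(D)\big),$$

*where the last term is omitted if $D\ge r$. For every stable coloring, $\mathbb E\,Q(X,Y)\le0$.*

*Proof.* Let $\xi$ be the derivative of the norm at $x-y$. Homogeneity gives $\xi(x-y)=D$. At $\theta=0$, the two distances in the definition of $Q$ have derivatives $A=-\xi(x)$ and $B=\xi(y)$. Therefore

$$A+B=-D.$$

By convexity, both distances are at most $(1-\theta)D+\theta r$, so $A,B\le r-D$. In particular, both derivatives are negative if $D=1$.

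If $A,B\le0$, then $Q=-Df'_-(D)$. Otherwise exactly one is positive, say $A$. Then $Q=Af'_+(D)-(D+A)f'_-(D)$, and the first claim follows.

We have $Q>-\infty$ also for $D=0$, since $f'_+(0)>-\infty$. Apply (1) to $\varphi(x)=(1-\theta)x$ and use the symmetry of $(X,Y)$. This shows that each difference quotient has non-positive expectation. The expectation is a finite sum, so the second claim follows. ∎

This already handles non-increasing functions, differentiable or not.

**Proposition 6.** *If the norm is smooth and $\ell=0$, then $\mathrm{PoA}(G,K,f)\le1+2r$.*

*Proof.* It suffices to show $Q\ge1-(1+2r)f(D)$, since Lemma 5 then gives $0\ge1-(1+2r)w$.

If $D=0$, both new distances are at most $\theta r$. Since $f(s)\ge1-s$, we get $Q\ge-2r$, as required.

If $D>0$, concavity gives $-Df'_-(D)\ge1-f(D)$. If also $D<r$, then

$$(r-D)\big(f'_-(D)-f'_+(D)\big)\le(r-D)\big(-f'_+(D)\big)\le\frac{r-D}{1-D}\,f(D)\le rf(D).$$

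Now apply Lemma 5. ∎

For a positive peak, contraction controls the edges longer than $\ell$. A second deviation must deal with the shorter ones. Given a possibly random map $\varphi:K\to K$, write

$$N:=\|\varphi(x)-y\|,\qquad N':=\|\varphi(y)-x\|,\qquad\tau:=\tfrac12\,\mathbb E_\varphi\big[T(N)+T(N')\big].$$

**Lemma 7.** *Let the norm be smooth, $f$ differentiable and $0<\ell<1$. Let $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta\ge1$. Suppose that for all $x,y\in K$,*

$$\beta T(D)+\gamma\tau\ge1\qquad\text{if }D\le\ell, \tag{2}$$

$$\frac\alpha{1-\ell}+\beta T(D)+\gamma\tau\ge1\qquad\text{if }D>\ell. \tag{3}$$

*Then $\mathrm{PoA}(G,K,f)\le\alpha+\beta+\gamma$.*

*Proof.* Put $J:=f(D)+Q$. Evaluated at $(X,Y)$, each of $J$, $f(D)$ and $\tau$ has expectation at most $w$, by Lemma 5 and (1). So it suffices to prove

$$\alpha J+\beta f(D)+\gamma\tau\ge1\qquad\text{for all }x,y\in K. \tag{4}$$

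If $D=0$, then $Q\ge0$, since $f$ increases on $[0,\ell]$. If $0<D\le\ell$, then $J\ge f(D)-Df'(D)\ge f(0)$. In both cases $J\ge0$, and (2) implies (4).

If $D>\ell$, concavity gives $-f'_-(D)\ge\frac{1-f(D)}{D-\ell}$. Hence

$$\alpha J+\beta f(D)\ \ge\ \alpha+\alpha\ell\,\frac{1-f(D)}{D-\ell}+\beta f(D).$$

The right-hand side is affine in the number $f(D)\in[T(D),1]$. At the two ends of this interval it equals $\frac\alpha{1-\ell}+\beta T(D)$ and $\alpha+\beta$. So (4) follows from (3) and $\alpha+\beta\ge1$. ∎

For small peaks, any jump of the right length gives (2).

**Lemma 8.** *Let $0<\ell\le\frac12$, and put*

$$h:=2\ell(1-\ell),\qquad\beta:=\frac\ell{1-h},\qquad\gamma:=\frac{1-\ell}{1-h}.$$

*If $\|\varphi(x)-x\|=h$ for all $x\in K$, then (2) holds.*

*Proof.* Let $D\le\ell$. Since $|N-h|\le D$,

$$\ell\,T(D)+(1-\ell)T(N)\ \ge\ \min\Big\{D+\frac{1-\ell}\ell(h-D),\ \ 1-h\Big\}.$$

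The first entry is non-increasing in $D$ and equals $1-h$ at $D=\ell$. The same argument applies to $N'$. Average the two bounds and divide by $1-h$. ∎

## 6 Lower Bounds

Let $\Delta$ be the convex hull of the unit vectors $e_0,\dots,e_d$ of $\mathbb R^{d+1}$. For $1\le p<\infty$, equip it with the norm $\|x\|_{(p)}:=2^{-1/p}\|x\|_p$, so that its diameter is 1. This norm is smooth for $p>1$ and Euclidean for $p=2$. The distance from the barycenter to each vertex is

$$r_p:=\frac d{d+1}\Big(\frac{1+d^{1-p}}2\Big)^{1/p}.$$

We have $r_2=\sqrt{d/(2d+2)}$ and $\lim_{p\to\infty}r_p=\frac d{d+1}$. The average distance to the vertices is convex and invariant under permuting coordinates, so it is minimized at the barycenter. In particular, $r_p$ is the radius of $\Delta$.

The case $p=1$ below is a convex version of the same-color example in [10, Appendix B].

**Proposition 9.** *Let $f(s)=1-s$. For $p=1$, some graph has $\mathrm{PoA}(G,\Delta,f)=d+1$. For $1<p<\infty$, we have $\sup_G\mathrm{PoA}(G,\Delta,f)=1+2r_p$.*

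*Proof.* For positive integers $a,b$, take the Cartesian product of the complete graph on $a+1$ vertices with the complete $(d+1)$-partite graph whose parts have size $b$. Give color $e_i$ to all players over part $i$. Each player has $a$ neighbors of her own color and $b$ of each other color, so she earns $a$. Under a constant coloring she would earn $a+db$. The welfare ratio is thus $1+db/a$.

The coloring is stable if, for all $i$ and all $t\in\Delta$,

$$a\,\|t-e_i\|_{(p)}+b\sum_{j\ne i}\|t-e_j\|_{(p)}\ \ge\ db. \tag{5}$$

For $p=1$ we have $\|t-e_j\|_{(1)}=1-t_j$, so (5) holds with $a=b$.

For $p>1$ put $g:=1-t_i$. The power mean inequality gives

$$\|t-e_i\|_{(p)}\ge\frac{d+1}d\,r_p\,g,\qquad\|t-e_j\|_{(p)}\ge\frac{t_i+1-t_j}2=1-\frac{g+t_j}2\quad(j\ne i).$$

The second bound sums to $d-\frac{d+1}2g$. Hence (5) holds whenever $db/a\le2r_p$, and we let $db/a$ approach $2r_p$.

The matching upper bounds come from the splitting $S=0$ in Remark 1 and from Proposition 6. ∎

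The same spectra show that splittings cannot prove the results of the next two sections.

**Proposition 10.** *For $f(s)=1-s$ and $1\le p<\infty$, we have $\lambda(f,\Delta)=1/(1-r_p)$. This tends to $d+1$ as $p\to\infty$. For $p=2$, it tends to $2+\sqrt2$ as $d\to\infty$.*

*Proof.* Against the list $e_0,\dots,e_d$, the best color is the barycenter, which earns $1-r_p$ per entry. It earns at least that much against every color. ∎

## 7 Smooth Norms

**Theorem 11.** *If the norm is smooth and $f$ is differentiable, then*

$$\mathrm{PoA}(G,K,f)\le\max\Big\{\frac83,\ 1+2r\Big\}<3.$$

*For $d\ge5$, the supremum over all such games in dimension $d$ is $1+\frac{2d}{d+1}$.*

*Proof.* The second statement follows from the first, Lemma 2, and Proposition 9 with $p\to\infty$. For the first, Proposition 6 covers $\ell=0$. Lemma 3 covers $\ell=1$, as well as $\ell\ge\frac12$ with $r\le\frac23$. Two cases remain. In both we use Lemma 7 with $\alpha:=1-\ell$, which makes (3) automatic.

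**Case $0<\ell\le\frac12$:** Take $h,\beta,\gamma$ from Lemma 8, and note that $h\le\frac12$. One of the two ends of a fixed diameter is at distance at least $\frac12$ from $x$. Let $\varphi(x)$ be the point at distance $h$ from $x$ in that direction. Then (2) holds, $\alpha+\beta\ge1$, and

$$\alpha+\beta+\gamma=1-\ell+\frac1{1-h}\le2-\ell+2h=2+3\ell-4\ell^2\le\frac{41}{16}<\frac83.$$

**Case $\frac12<\ell<1$ and $r>\frac23$:** With $Z$ from Lemma 2, put

$$\varphi(x):=(1-\ell)x+\ell Z,\qquad\beta:=\frac1{2-\ell},\qquad\gamma:=\frac1r.$$

Then $\ell\le\beta\le1$, so $\alpha+\beta\ge1$. Also $\alpha+\beta+\gamma\le\frac76+\frac32=\frac83$. It remains to verify (2).

Let $D\le\ell$, fix a value of $Z$, and put $P:=\|Z-x\|$ and $P':=\|Z-y\|$. The triangle inequality and convexity give

$$P'-(1-\ell)P\ \le\ N\ \le\ (1-\ell)D+\ell P'.$$

Using $\ell/(1-\ell)\ge1$, we obtain

$$T(N)\ge\min\Big\{P+\frac{P'-P}\ell,\ \ 2-D-P'\Big\}.$$

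The same holds for $T(N')$ with $P$ and $P'$ exchanged. Put $q:=|P-P'|\le D$, so that $P+P'\le2-q$. Adding the two bounds yields

$$T(N)+T(N')\ge\min\Big\{P+P',\ \ 2-2D,\ \ 2-D-\frac q\ell\Big\}.$$

We claim that each entry is at least $(P+P')(1-\beta D/\ell)$. For the first two, this follows from $D\le\beta D/\ell\le1$. For the third, it suffices to show

$$2-D-\frac q\ell\ \ge\ (2-q)\Big(1-\frac{\beta D}\ell\Big).$$

Both sides are affine in $q\in[0,D]$. The inequality holds at $q=0$ because $\beta\ge\ell$, and at $q=D$ because $(2-D)\beta\ge1$.

Taking the expectation over $Z$ gives $\tau\ge r\,(1-\beta T(D))$, which is (2). ∎

## 8 The Euclidean Norm

In this section the norm is Euclidean, and $U$ is as in Lemma 2. We have $\frac12\le r\le\frac1{\sqrt2}$. We will use the identity

$$\|\eta x-y\|^2=\eta\|x-y\|^2+(1-\eta)\|y\|^2-\eta(1-\eta)\|x\|^2. \tag{6}$$

**Lemma 12.** *Let $0\le\sigma\le\frac12$, let $u$ be a value of $U$, and let $y\in K$. Then $\sigma u\in K$ and*

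$$\|\sigma u-y\|^2\le\max\big\{(\tfrac12+\sigma)^2,\ \tfrac12+\sigma^2\big\}.$$

*In particular, $\|\sigma u-y\|\le\max\{\frac34,\ \frac12+\sigma\}$.*

*Proof.* The point $\sigma u$ lies between $0$ and $ru$. Identity (6) with $x=ru$ and $\eta=\sigma/r$ bounds the squared distance by $\sigma/r+(r-\sigma)^2$. This is convex in $r$, and its values at $r=\frac12$ and $r=\frac1{\sqrt2}$ are the two entries of the maximum. The first entry is the larger one for $\sigma\ge\frac14$. For $\sigma\le\frac14$, both are at most $\frac9{16}$. ∎

For large peaks, a splitting is enough.

**Proposition 13.** *If $\frac25\le\ell<1$, then $\lambda(f,K)\le\frac94$, whether or not $f$ is differentiable.*

*Proof.* Put $\sigma:=\frac49\ell$ and $S:=\sigma U$. Fix $y\in K$ and let $N:=\|S-y\|$. We show $\mathbb E\,T(N)\ge\frac49$.

Since $\sigma\ge\frac{31}{180}$, Lemma 12 gives $N\le\frac59+\sigma$, that is, $\frac{1-N}{1-\ell}\ge\frac49$. If $y=0$ or $\|y\|\ge2\sigma$, then also $N\ge\sigma$, and so $T(N)\ge\frac49$.

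Now let $0<\|y\|<2\sigma$, and put

$$q:=\min\{\|y\|,\tfrac12\},\qquad s_0:=|q-\sigma|,\qquad s_1:=q+\sigma.$$

Then $s_0\le N\le s_1$. This follows from the triangle inequality, except for the upper bound when $\|y\|>\frac12$. In that case $\sigma>\frac14$, and Lemma 12 supplies it. Since $\mathbb EU=0$,

$$\mathbb EN^2=\|y\|^2+\sigma^2\ge\tfrac12(s_0^2+s_1^2).$$

Next we check that

$$T(s_0)+T(s_1)\ge\tfrac89. \tag{7}$$

If $s_1\le\ell$, the sum is $(s_0+s_1)/\ell\ge2\sigma/\ell$. Otherwise $\ell-\sigma<q\le\frac12$, and the sum is $\frac{q-\sigma}\ell+\frac{1-q-\sigma}{1-\ell}$. This is affine in $q$. Its value at $q=\ell-\sigma$ is $\frac{10}9$. Its value at $q=\frac12$ is $\frac{9-8\ell}{18\ell(1-\ell)}$, which is at least $\frac89$ because $(3-4\ell)^2\ge0$. This proves (7).

Let $L$ be the affine function with $L(s_i^2)=T(s_i)$ for $i=0,1$. Since $s_0\le\sigma$, we have $T(s_0)\le\frac49$, so $L$ is non-decreasing by (7). For $s\in[s_0,s_1]$, concavity of the square root gives $L(s^2)\le s/\ell$. Monotonicity gives $L(s^2)\le T(s_1)\le\frac{1-s}{1-\ell}$. Hence

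$$\mathbb E\,T(N)\ge L(\mathbb EN^2)\ge\tfrac12\big(T(s_0)+T(s_1)\big)\ge\tfrac49.\qquad∎$$

For small peaks, we aim the jump of Lemma 8 at the center. It then also helps on long edges, so less weight is needed on the contraction.

**Proposition 14.** *If $f$ is differentiable and $0<\ell\le\frac25$, then $\mathrm{PoA}(G,K,f)\le\frac94$.*

*Proof.* Take $h,\beta,\gamma$ from Lemma 8. Since $1-2h=(1-2\ell)^2$, we have

$$\alpha:=\frac94-\beta-\gamma=\frac14+\frac{(1-2\ell)^2}{1-h}\ \ge\ 1-2\ell.$$

Moreover, $\gamma\le\frac54$ because $10\ell^2-6\ell+1>0$. Hence $\alpha+\beta\ge1$.

Call a color $x$ *outer* if $\|x\|\ge h$, and *inner* otherwise. For outer $x$, put $\varphi(x):=(1-h/\|x\|)\,x$. For inner $x$, choose a value $u$ of $U$ with $\langle u,x\rangle\le0$. Put $\varphi(x):=\sigma_xu$, where $\sigma_x\ge0$ is determined by $\|\sigma_xu-x\|=h$. Then $\sigma_x^2+\|x\|^2\le h^2$, so $\varphi(x)\in K$ and $\sigma_x+\|x\|\le\sqrt2\,h$.

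Lemma 8 gives (2). To prepare for (3), we show that for all $x,y\in K$,

$$N+N'\le2-h. \tag{8}$$

**Case both colors outer:** Use (6) with $\eta=1-h/\|x\|$, together with $D\le1$ and $\|y\|^2\le\frac12$:

$$N^2\le\frac12+\eta\Big(\frac12-h\|x\|\Big)=1+h^2-h\Big(\|x\|+\frac1{2\|x\|}\Big)\le1-\sqrt2\,h+h^2\le\Big(1-\frac h2\Big)^2.$$

The last step uses $h\le\frac12$. The same bound holds for $N'$.

**Case both colors inner:** Here $N+N'\le\sigma_x+\|y\|+\sigma_y+\|x\|\le2\sqrt2\,h<\frac32\le2-h$.

**Case $x$ inner, $y$ outer:** We have $N'\le\|x\|+r-h$, and Lemma 12 bounds $N$. Thus

$$N+N'\le\max\Big\{\frac34+r,\ \ \frac12+r+(\sqrt2-1)h\Big\}<\frac32\le2-h.$$

This proves (8). Now let $D>\ell$. After multiplication by $1-\ell$, condition (3) reads

$$\alpha+\beta(1-D)+\gamma(1-\ell)\tau\ \ge\ 1-\ell. \tag{9}$$

If $N,N'\ge\ell$, then $(1-\ell)\tau\ge h/2$ by (8). So (9) follows from

$$(1-h)\Big(\alpha+\frac{\gamma h}2-(1-\ell)\Big)=\frac{(1-2\ell)(1-6\ell^2)}4\ \ge\ 0.$$

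Otherwise we may assume $N<\ell$. Then $\tau\ge N/(2\ell)$ and $D\le h+N$, so

$$\beta(1-D)+\gamma(1-\ell)\tau\ \ge\ \ell+\frac N{1-h}\Big(\frac{(1-\ell)^2}{2\ell}-\ell\Big)\ \ge\ \ell.$$

Here we used $(1-\ell)^2\ge2\ell^2$. Adding $\alpha\ge1-2\ell$ gives (9), and Lemma 7 completes the proof. ∎

**Theorem 15.** *Let the norm be Euclidean. Suppose that $f$ is differentiable, or that $\ell\notin(0,\frac25)$. Then*

$$\mathrm{PoA}(G,K,f)\le\max\Big\{\frac94,\ 1+2r\Big\}<1+\sqrt2.$$

*For $d\ge4$, the supremum over all such games in dimension $d$ is $1+\sqrt{2d/(d+1)}$.*

*Proof.* Use Proposition 6 for $\ell=0$, Lemma 3 for $\ell=1$, and Propositions 13 and 14 in between. Jung's bound gives $2r\le\sqrt{2d/(d+1)}$, and this square root exceeds $\frac54$ for $d\ge4$. Proposition 9 with $p=2$ gives the matching lower bound. ∎

# Appendix

## A Payoff with a Kink

**Proposition 16.** *For every $d\ge6$, there is a game with a $d$-dimensional spectrum, a smooth norm and a piecewise linear concave $f$ whose price of anarchy is at least $1+d/16$.*

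*Proof.* We use $\Delta$ with the norm $\|\cdot\|_{(p)}$, for $p>1$ close to 1. Let $F$ be the facet opposite $e_0$. Choose a finite set $R\subseteq F$ such that every point of $F$ is within $\|\cdot\|_{(1)}$-distance $\frac14$ of $R$. Put $n:=|R|$, $\ell:=1/(13d^2n)$ and $f:=T$.

Start with the complete $(d+1)$-partite graph with parts of size $dn$, and give part $i$ the color $e_i$. To each player of color $e_0$, attach the following leaves:

- for each $j\ge1$, $7n$ leaves of color $y_j:=(1-\ell)e_0+\ell e_j$;
- for each $z\in R$, one leaf whose color lies on the segment $[e_0,z]$ at distance $\ell$ from $e_0$.

Treat the other parts symmetrically. Leaf edges contribute 1, so the leaves are stable. All other edges contribute 0.

The graph is $(d+1)$-partite. Coloring it properly with the vertices of a copy of $\Delta$ shrunk by the factor $\ell$ makes every edge contribute 1. Per non-leaf player there are $d^2n/2$ non-leaf edges and at most $8dn$ leaf edges. So the welfare ratio is at least $1+d/16$.

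It remains to check stability for a player who moves from $e_0$ to $t$. Put $g:=1-t_0$. She cannot gain on any leaf edge.

**Case $g\le\ell/2$:** On vectors with coordinate sum zero, $\|\cdot\|_{(p)}\le\|\cdot\|_{(1)}$, since there the unit ball of the latter is the convex hull of the vectors $e_i-e_j$. She therefore moves by at most $g$ and gains at most $2d^2ng$. Also $\|t-y_j\|_{(p)}\le\|t-y_j\|_{(1)}=\ell-t_j$. So she loses at least $7ng/\ell$, which is no less than her gain.

**Case $g\ge\ell/2$:** First take $p=1$. Her gain is then at most $dng/(1-\ell)$.

If $g\le\frac32\ell$, the gain is below $\frac14$. Some leaf of the second kind is within $|g-\ell|+\ell/4\le\frac34\ell$ of $t$, and on that edge she loses at least $\frac14$.

If $g\ge\frac32\ell$, we use $\|t-y_j\|_{(1)}\ge g-t_j$. Her loss is at least

$$\frac{7n\,(dg-g-d\ell)}{1-\ell}\ \ge\ \frac76\cdot\frac{dng}{1-\ell}.$$

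So for $p=1$, the loss strictly exceeds the gain on the compact set $\{t\in\Delta:g\ge\ell/2\}$. Both are continuous in $(t,p)$, so this persists for $p$ close to 1. ∎

## B Finite Spectra

The colorings in Proposition 9 remain stable on any finite set of colors that contains the vertices of $\Delta$. The upper bounds also survive discretization.

**Proposition 17.** *Let $f$ be Lipschitz. Let $K_n\subseteq K$ be finite sets such that every color is within $\varepsilon_n$ of $K_n$, where $\varepsilon_n\to0$. Under their respective hypotheses, the upper bounds of Theorems 4, 11 and 15 hold for $\limsup_n\sup_G\mathrm{PoA}(G,K_n,f)$.*

*Proof.* Take any sequence of graphs with stable $K_n$-colorings, and let $(X_n,Y_n)$ be the corresponding pairs from Section 1. Every subsequence has a further subsequence that converges in law to a symmetric pair $(X,Y)$. It suffices to bound $w=\mathbb Ef(\|X-Y\|)$ from below.

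Rounding a deviation to $K_n$ shows that $(X_n,Y_n)$ satisfies (1) up to $O(\varepsilon_n)$. Hence $(X,Y)$ satisfies (1) for continuous $\varphi$. Since $K$ is convex, the continuous maps $K\to K$ are dense among the Borel maps in $L^1$ of the law of $X$. So (1) holds for all Borel maps.

All maps used above can be chosen Borel, and the upper bound proofs use only (1), symmetry and pointwise inequalities. Finiteness of the graph entered only through the interchange of limit and expectation in Lemma 5. For Lipschitz $f$, the difference quotients there are uniformly bounded, and Fatou's lemma applies. ∎
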